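\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\kt}{k_{\hat{\theta}}}

\begin{document}

\title{A Short Stability Proof for Composite Adaptive Lyapunov-Based Deep Neural Network Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patil, Griffis, Makumi, and Dixon introduced a composite adaptive controller that updates every layer of a deep neural network (DNN). Their main theorem states that, for a fully actuated second order system under a gain condition and a restriction on the initial error, the tracking, observer, and weight errors converge exponentially to an explicit ball. This paper gives a shorter, self-contained proof with the same Lyapunov function. The closed loop is reduced to one dissipation inequality with three inputs. The required DNN derivative bounds, originally imported from a separate paper, follow from one induction with one constant. The formulas for the rate and the ultimate bound are unchanged, the set of admissible initial errors is larger, and convexity of the loss is not assumed. Four auxiliary definitions are corrected so that they satisfy the inequalities for which the original proof uses them. Two of these corrections are substantive, and examples show that the theorem fails if either is omitted.
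\end{abstract}

\section{Introduction}

Lyapunov-based deep neural network (Lb-DNN) controllers adjust the weights of a DNN during operation, using update laws obtained from a stability analysis \cite{Patil2022}. When the update is driven only by the tracking error, it makes no direct use of the mismatch between the network and the unknown dynamics. Composite adaptation \cite{Slotine1989} adds a prediction error to the update. The result in \cite{Source} extends composite adaptation to all layers of a DNN by forming the prediction error from an observer.

The main guarantee, \cite[Theorem 1]{Source}, is an explicit exponential bound on all of the errors. Most of its proof consists of two groups of estimates. The first bounds the Jacobian and the Taylor remainder of the network. It is imported from \cite{Bounds}, where it takes three lemmas and a theorem, based on Kronecker product formulas and a separate Hessian block for each pair of layers. The second splits the indefinite part of the Lyapunov derivative into individual products and bounds them one at a time. The related analyses in \cite{Hart2025,NODE} concern other update laws (see Appendix \ref{app:related}), and no other proof of this theorem is known to the author.

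\textbf{Main Contributions.} This paper keeps the controller and the Lyapunov function of \cite{Source} and replaces both groups of estimates. First, the network is differentiated along a line in weight space, so that all layers move together. Each layer and its first two derivatives are then bounded by $N$, $N$, and $N^{2}$, and passing to the next layer multiplies $N$ by a fixed constant. No formula for the Jacobian or the Hessian is needed. Second, the perturbations are kept together as three inputs, and squares are completed before any bound on the network or the drift is inserted. The gain condition and the ultimate bound are then read off from three triangle inequalities.

The outcome is Theorem \ref{thm:main}, which contains \cite[Theorem 1]{Source} as Corollary \ref{cor:source}, subject to the four corrections listed in Remark \ref{rem:corrections}. Two of them fix misplaced parentheses and a Taylor coefficient. The other two remove a duplicated factor from the gain condition and count the forgetting rate only when forgetting is active. Appendix \ref{app:examples} shows that the statement is false without either of the last two.

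\section{Notation and Preliminaries}

Vectors carry the Euclidean norm, and linear and bilinear maps carry the induced norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. For an input $X\in\rr^{2n}$, a DNN with $k\geq1$ hidden layers is given by $\Phi(X,\theta)\triangleq\Phi_{k}\in\rr^{n}$, where
\begin{equation}
\Phi_{0}\triangleq V_{0}^{\top}\begin{bmatrix}X\\1\end{bmatrix},\quad
\Phi_{j}\triangleq V_{j}^{\top}\phi_{j}(\Phi_{j-1}),\quad 1\leq j\leq k.\label{eq:dnn}
\end{equation}
The vector $\theta\in\rr^{p}$ lists the entries of $V_{0},\ldots,V_{k}$. Each activation $\phi_{j}$ is smooth and acts componentwise, and its last component is the constant $1$. Write $\Phi'\triangleq\partial\Phi/\partial\theta$ and $\mathcal{B}\triangleq\{\theta:\|\theta\|\leq\bar{\theta}\}$, where $\bar{\theta}>0$.

\begin{assumption}\label{as:act}
There are positive constants $\mathfrak{a}_{0},\mathfrak{a}_{1},\mathfrak{b}_{0},\mathfrak{c}_{0}$ with $\|\phi_{j}(y)\|\leq\mathfrak{a}_{0}+\mathfrak{a}_{1}\|y\|$, $\|\phi_{j}'(y)\|\leq\mathfrak{b}_{0}$, and $\|\phi_{j}''(y)\|\leq\mathfrak{c}_{0}$ for all $j$ and $y$.
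\end{assumption}

\begin{lem}\label{lem:dnn}
Under Assumption \ref{as:act}, there are constants $\upsilon_{1},\upsilon_{2}\geq0$ and a quadratic polynomial $\rho_{0}$ with positive coefficients such that, for all $X$ and all $\theta,\theta+\delta\in\mathcal{B}$,
\begin{gather}
\|\Phi'(X,\theta)\|\leq\upsilon_{1}\|X\|+\upsilon_{2},\label{eq:jac}\\
\|\Phi(X,\theta+\delta)-\Phi(X,\theta)-\Phi'(X,\theta)\delta\|\leq\rho_{0}(\|X\|)\|\delta\|^{2}.\label{eq:rem}
\end{gather}
\end{lem}

\begin{IEEEproof}
Let $C\triangleq(1+\bar{\theta})(1+\mathfrak{a}_{0}+\mathfrak{a}_{1}+\mathfrak{b}_{0}+\mathfrak{c}_{0})$ and $N_{j}\triangleq C^{j+1}(1+\|X\|)\geq1$. Let $D$ denote differentiation at $\theta\in\mathcal{B}$ along a unit vector with layer blocks $H_{j}$. Then $\|V_{j}\|\leq\bar{\theta}$ and $\|H_{j}\|\leq1$. The claim is that
\[
\|\Phi_{j}\|\leq N_{j},\quad\|D\Phi_{j}\|\leq N_{j},\quad\|D^{2}\Phi_{j}\|\leq N_{j}^{2}.
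\]
For $j=0$, this is immediate from (\ref{eq:dnn}). For $j\geq1$, put $y=\Phi_{j-1}$ and $N=N_{j-1}$. The chain rule gives
\begin{align*}
D\Phi_{j} & =H_{j}^{\top}\phi_{j}+V_{j}^{\top}\phi_{j}'Dy,\\
D^{2}\Phi_{j} & =2H_{j}^{\top}\phi_{j}'Dy+V_{j}^{\top}\left(\phi_{j}''[Dy,Dy]+\phi_{j}'D^{2}y\right).
\end{align*}
By induction, the three norms are at most $\bar{\theta}(\mathfrak{a}_{0}+\mathfrak{a}_{1})N$, $(\mathfrak{a}_{0}+\mathfrak{a}_{1}+\bar{\theta}\mathfrak{b}_{0})N$, and $(2\mathfrak{b}_{0}+\bar{\theta}\mathfrak{c}_{0}+\bar{\theta}\mathfrak{b}_{0})N^{2}$. These do not exceed $CN$, $CN$, and $C^{2}N^{2}$, which proves the claim. The case $j=k$ gives (\ref{eq:jac}) with $\upsilon_{1}=\upsilon_{2}=C^{k+1}$. Integrating $D^{2}\Phi$ twice along the segment from $\theta$ to $\theta+\delta$ gives (\ref{eq:rem}) with $\rho_{0}(s)=C^{2k+2}(1+s)^{2}$.
\end{IEEEproof}

In what follows, $\upsilon_{1},\upsilon_{2},\rho_{0}$ denote any choice with the properties in Lemma \ref{lem:dnn}. In particular, the results cover the choice made in \cite{Source}.

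\section{Problem Formulation and Control Design}

The plant and the design in this section are those of \cite{Source}. The plant is
\begin{equation}
\ddot{x}=f(X)+g(X)u,\qquad X\triangleq[x^{\top}\ \dot{x}^{\top}]^{\top},\label{eq:plant}
\end{equation}
with measured state $X\in\rr^{2n}$ and input $u\in\rr^{m}$. The drift $f$ is unknown and continuously differentiable, while $g$ is known and locally Lipschitz. The position $x$ is to follow a smooth reference $x_{d}$, where $\|x_{d}\|$, $\|\dot{x}_{d}\|$, and $\|\ddot{x}_{d}\|$ are bounded by positive constants $\overline{x_{d}}$, $\overline{\dot{x}_{d}}$, and $\overline{\ddot{x}_{d}}$.

\begin{assumption}\label{as:g}
The matrix $g$ has rank $n$ everywhere, and $g^{+}\triangleq g^{\top}(gg^{\top})^{-1}$ is bounded.
\end{assumption}

\begin{assumption}\label{as:f}
The bounds $\|\partial f/\partial x\|\leq\varrho_{1}(\|X\|)$ and $\|\partial f/\partial\dot{x}\|\leq\varrho_{2}(\|X\|)$ hold for some smooth, strictly increasing $\varrho_{1},\varrho_{2}:\rr_{\geq0}\to\rr_{\geq0}$.
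\end{assumption}

\subsection{Control Development}

All gains $\alpha_{1},\alpha_{2},\alpha_{3},k_{r},k_{f},\kt$ are positive. Define $e\triangleq x-x_{d}$ and $r\triangleq\dot{e}+\alpha_{1}e$. Fix a radius $\chi>0$, and let
\[
\xi(s)\triangleq(\alpha_{1}+2)s+\overline{x_{d}}+\overline{\dot{x}_{d}},\quad
\Omega\triangleq\{X:\|X\|\leq\xi(\chi)\}.
\]
Fix $\theta^{*}\in\mathcal{B}$ and $\bar{\varepsilon}\geq0$ such that
\begin{equation}
\|f(X)-\Phi(X,\theta^{*})\|\leq\bar{\varepsilon}\quad\text{for all }X\in\Omega.\label{eq:eps}
\end{equation}
In \cite{Source}, $\theta^{*}$ minimizes a regularized loss, which is assumed to be strictly convex. Neither property is used here.

Given a weight estimate $\hat{\theta}$, the control input is
\begin{equation}
u=g^{+}\big(\ddot{x}_{d}-(\alpha_{1}+k_{r})r+(\alpha_{1}^{2}-1)e-\Phi(X,\hat{\theta})\big).\label{eq:u}
\end{equation}
Since $gg^{+}=I_{n}$, the tracking errors obey
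\begin{equation}
\dot{e}=r-\alpha_{1}e,\qquad\dot{r}=f-\Phi(X,\hat{\theta})-e-k_{r}r.\label{eq:track}
\end{equation}

\subsection{Composite Adaptation Law}

With $\tilde{r}\triangleq r-\hat{r}$ and $\tilde{f}\triangleq f-\hat{f}$, the observer is
\begin{align*}
\dot{\hat{r}} & =gu-\ddot{x}_{d}+\alpha_{1}(r-\alpha_{1}e)+\hat{f}+\alpha_{2}\tilde{r},\\
\dot{\hat{f}} & =k_{f}(\dot{\tilde{r}}+\alpha_{2}\tilde{r})+\tilde{r}.
\end{align*}
Writing $\dot{f}\triangleq\frac{d}{dt}f(X(t))$, its errors obey
\begin{equation}
\dot{\tilde{r}}=\tilde{f}-\alpha_{2}\tilde{r},\qquad\dot{\tilde{f}}=\dot{f}-k_{f}\tilde{f}-\tilde{r}.\label{eq:obs}
\end{equation}

From here on, $\Phi'$ stands for $\Phi'(X,\hat{\theta})$, and $\tilde{\theta}\triangleq\theta^{*}-\hat{\theta}$. The prediction error is $E\triangleq\hat{f}-\Phi(X,\hat{\theta})$, and the weights evolve from $\hat{\theta}(t_{0})\in\mathcal{B}$ according to
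\begin{equation}
\dot{\hat{\theta}}=\mathrm{proj}\Big(\Gamma\big(-\kt\hat{\theta}+\Phi'^{\top}(r+\alpha_{3}E)\big)\Big).\label{eq:adapt}
\end{equation}
As in \cite{Source}, $\mathrm{proj}$ is a continuous projection operator (see \cite[Appendix E]{Krstic1995}), taken to have the two properties
\begin{equation}
\hat{\theta}(t)\in\mathcal{B},\qquad\tilde{\theta}^{\top}\Gamma^{-1}\mathrm{proj}(\mu)\geq\tilde{\theta}^{\top}\Gamma^{-1}\mu.\label{eq:proj}
\end{equation}

While the eigenvalues of the symmetric gain matrix $\Gamma$ lie in $(\lambda_{\Gamma,\min},\lambda_{\Gamma,\max})$, it evolves by
\begin{equation}
\tfrac{d}{dt}\Gamma^{-1}=-\beta\Gamma^{-1}+\Phi'^{\top}\Phi',\quad\beta\triangleq\beta_{0}\big(1-\tfrac{\|\Gamma\|}{\varkappa_{0}}\big).\label{eq:Gamma}
\end{equation}
Otherwise, $\Gamma$ is frozen. Here $\beta_{0},\lambda_{\Gamma,\min}>0$, and initially $\lambda_{\Gamma,\min}I_{p}\preceq\Gamma(t_{0})$ and $\|\Gamma(t_{0})\|<\varkappa_{0}\leq\lambda_{\Gamma,\max}$. Freezing preserves the lower bound, and $\Gamma$ is nonincreasing whenever $\|\Gamma\|\geq\varkappa_{0}$. Hence $\lambda_{\Gamma,\min}I_{p}\preceq\Gamma\preceq\varkappa_{0}I_{p}$ and $\beta\geq0$ at all times.

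Let $\beta_{1}\geq0$ be a constant lower bound on the forgetting rate in effect along the solution. This rate is $\beta$ under (\ref{eq:Gamma}) and $0$ when $\Gamma$ is frozen, so $\beta_{1}=0$ is always allowed. In both modes,
\begin{equation}
\tfrac{d}{dt}\Gamma^{-1}\preceq-\frac{\beta_{1}}{\lambda_{\Gamma,\max}}I_{p}+\Phi'^{\top}\Phi'.\label{eq:forget}
\end{equation}

\section{Stability Analysis}

Let $z\triangleq[e^{\top}\ r^{\top}\ \tilde{r}^{\top}\ \tilde{f}^{\top}\ \tilde{\theta}^{\top}]^{\top}$. The Lyapunov function of \cite{Source} is $V\triangleq W_{1}+W_{2}$, where
\[
W_{1}\triangleq\tfrac{1}{2}\big(\|e\|^{2}+\|r\|^{2}+\|\tilde{r}\|^{2}+\|\tilde{f}\|^{2}\big),\quad
W_{2}\triangleq\tfrac{1}{2}\tilde{\theta}^{\top}\Gamma^{-1}\tilde{\theta}.
\]
With $\lambda_{1}\triangleq\frac{1}{2}\min\{1,\lambda_{\Gamma,\max}^{-1}\}$ and $\lambda_{2}\triangleq\frac{1}{2}\max\{1,\lambda_{\Gamma,\min}^{-1}\}$,
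\begin{equation}
\lambda_{1}\|z\|^{2}\leq V\leq\lambda_{2}\|z\|^{2}.\label{eq:V}
\end{equation}
Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Throughout this section, $\alpha_{3}\geq\frac{1}{2}$.

\emph{The dissipation inequality.} Define $w\triangleq\Phi'\tilde{\theta}$ and
\[
\Delta\triangleq f-\Phi(X,\hat{\theta})-w,\qquad q\triangleq\kt\theta^{*}+\alpha_{3}\Phi'^{\top}(\tilde{f}-\Delta),
\]
so that $E=w+\Delta-\tilde{f}$. By (\ref{eq:track}) and (\ref{eq:obs}),
\begin{align*}
\dot{W}_{1}={} & -\alpha_{1}\|e\|^{2}-k_{r}\|r\|^{2}-\alpha_{2}\|\tilde{r}\|^{2}-k_{f}\|\tilde{f}\|^{2}\\
 & +w^{\top}r+r^{\top}\Delta+\tilde{f}^{\top}\dot{f}.
\end{align*}
By (\ref{eq:adapt}), (\ref{eq:proj}), and (\ref{eq:forget}), followed by $\hat{\theta}=\theta^{*}-\tilde{\theta}$ and $\alpha_{3}\geq\frac{1}{2}$,
\begin{align*}
\dot{W}_{2} & \leq\kt\tilde{\theta}^{\top}\hat{\theta}-w^{\top}(r+\alpha_{3}E)+\tfrac{1}{2}\|w\|^{2}-\tfrac{\beta_{1}}{2\lambda_{\Gamma,\max}}\|\tilde{\theta}\|^{2}\\
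 & \leq-\big(\kt+\tfrac{\beta_{1}}{2\lambda_{\Gamma,\max}}\big)\|\tilde{\theta}\|^{2}-w^{\top}r+\tilde{\theta}^{\top}q.
\end{align*}
The term $w^{\top}r$ cancels in the sum. To the remaining products $r^{\top}\Delta$, $\tilde{f}^{\top}\dot{f}$, and $\tilde{\theta}^{\top}q$, apply $a^{\top}b\leq\frac{\kappa}{4}\|a\|^{2}+\frac{1}{\kappa}\|b\|^{2}$ with $\kappa=2k_{r}$, $2k_{f}$, and $3\kt$, respectively. This gives
\begin{equation}
\dot{V}\leq-k_{\min}\|z\|^{2}+\frac{\|\Delta\|^{2}}{2k_{r}}+\frac{\|\dot{f}\|^{2}}{2k_{f}}+\frac{\|q\|^{2}}{3\kt},\label{eq:diss}
\end{equation}
where $k_{\min}\triangleq\min\{\alpha_{1},\frac{k_{r}}{2},\alpha_{2},\frac{k_{f}}{2},\frac{\kt}{4}+\frac{\beta_{1}}{2\lambda_{\Gamma,\max}}\}$. No bound on the network, the drift, or the plant state has been used so far.

\emph{The three inputs.} Suppose that $s\triangleq\|z\|\leq\chi$. Since $\|e\|\leq s$ and $\|\dot{e}\|\leq(\alpha_{1}+1)s$, it follows that $\|X\|\leq\xi(s)$, and hence $X\in\Omega$. Put $\upsilon(s)\triangleq\upsilon_{1}\xi(s)+\upsilon_{2}$ and $\rho_{1}(s)\triangleq\rho_{0}(\xi(s))$. By (\ref{eq:rem}) and (\ref{eq:eps}),
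\begin{equation}
\|\Delta\|\leq\bar{\varepsilon}+\rho_{1}(s)s^{2}.\label{eq:Delta}
\end{equation}
Then (\ref{eq:jac}) gives
\begin{align}
\|q\| & \leq\kt\bar{\theta}+\alpha_{3}\upsilon(s)\big(s+\bar{\varepsilon}+\rho_{1}(s)s^{2}\big)\nonumber\\
 & =\kt\bar{\theta}+\alpha_{3}\bar{\varepsilon}\upsilon(0)+\rho_{4}(s)s,\label{eq:q}
\end{align}
where $\rho_{4}(s)\triangleq\alpha_{3}\upsilon(s)(1+\rho_{1}(s)s)+\alpha_{3}\upsilon_{1}(\alpha_{1}+2)\bar{\varepsilon}$. Finally, apply the chain rule to $f(X)$, with $\dot{x}=\dot{x}_{d}+\dot{e}$ and $\ddot{x}=\ddot{x}_{d}+w+\Delta-e-k_{r}r-\alpha_{1}\dot{e}$. Assumption \ref{as:f} gives $\|\dot{f}\|\leq\rho_{2}(s)$, where
\begin{align}
\rho_{2}(s)\triangleq{} & \varrho_{1}(\xi(s))\big(\overline{\dot{x}_{d}}+(\alpha_{1}+1)s\big)\nonumber\\
 & +\varrho_{2}(\xi(s))\Big(\overline{\ddot{x}_{d}}+\bar{\varepsilon}+\rho_{1}(s)s^{2}\nonumber\\
 & \qquad+\big(\upsilon(s)+\alpha_{1}^{2}+\alpha_{1}+k_{r}+1\big)s\Big).\label{eq:rho2}
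\end{align}
Following \cite{Source}, set $c_{f}\triangleq\rho_{2}^{2}(0)+\rho_{2}(0)\rho_{2}'(0)$, and let $\rho_{3}\geq0$ be any nondecreasing function with
\begin{equation}
\rho_{2}^{2}(s)\leq c_{f}+\rho_{3}(s)s^{2}.\label{eq:rho3}
\end{equation}
By Taylor's theorem and $2s\leq1+s^{2}$, one such function is $\rho_{2}(0)\rho_{2}'(0)+\frac{1}{2}\max_{[0,s]}|(\rho_{2}^{2})''|$.

The square of a sum of $l$ terms is at most $l$ times the sum of their squares. The bounds (\ref{eq:Delta}) and (\ref{eq:q}) have two and three terms, which match the denominators in (\ref{eq:diss}). Therefore,
\begin{equation}
\dot{V}\leq-\big(k_{\min}-\rho(\|z\|)\big)\|z\|^{2}+c\quad\text{if }\|z\|\leq\chi,\label{eq:final}
\end{equation}
where the nondecreasing function $\rho$ and the constant $c>0$ are
\begin{align*}
\rho(s) & \triangleq\frac{\rho_{1}^{2}(s)s^{2}}{k_{r}}+\frac{\rho_{3}(s)}{2k_{f}}+\frac{\rho_{4}^{2}(s)}{\kt},\\
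c & \triangleq\frac{\bar{\varepsilon}^{2}}{k_{r}}+\frac{c_{f}}{2k_{f}}+\frac{2(\alpha_{3}\bar{\varepsilon}\upsilon(0))^{2}}{\kt}+\kt\bar{\theta}^{2}.
\end{align*}
The factor $2$ in the third term of $c$ is not needed. It is retained to match \cite{Source}.

For a desired rate $\lambda_{3}>0$, the gain condition is
\begin{equation}
\alpha_{3}\geq\tfrac{1}{2},\qquad\lambda_{3}+\rho(\chi)\leq k_{\min},\qquad\frac{\lambda_{2}c}{\lambda_{1}\lambda_{3}}<\chi^{2}.\label{eq:gain}
\end{equation}

\begin{thm}\label{thm:main}
Consider the closed loop of Section III under Assumptions \ref{as:act}--\ref{as:f} and (\ref{eq:gain}). Every maximal solution with $\frac{\lambda_{2}}{\lambda_{1}}\|z(t_{0})\|^{2}<\chi^{2}$ exists on $[t_{0},\infty)$ and satisfies
\begin{align}
\|z(t)\|^{2}\leq{} & \frac{\lambda_{2}}{\lambda_{1}}\|z(t_{0})\|^{2}\,\mathrm{e}^{-\frac{\lambda_{3}}{\lambda_{2}}(t-t_{0})}\nonumber\\
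 & +\frac{\lambda_{2}c}{\lambda_{1}\lambda_{3}}\Big(1-\mathrm{e}^{-\frac{\lambda_{3}}{\lambda_{2}}(t-t_{0})}\Big).\label{eq:bound}
\end{align}
\end{thm}

\begin{IEEEproof}
Let $[t_{0},T)$ be the largest interval on which the solution exists and $\|z\|<\chi$. On this interval, (\ref{eq:V}), (\ref{eq:final}), and (\ref{eq:gain}) give $\dot{V}\leq-\frac{\lambda_{3}}{\lambda_{2}}V+c$. Integration and (\ref{eq:V}) give (\ref{eq:bound}). The right side of (\ref{eq:bound}) is a convex combination of two constants smaller than $\chi^{2}$, so $\|z\|$ stays a fixed distance below $\chi$. If $T$ were finite, the solution would therefore continue past $T$ with $\|z\|<\chi$.\footnote{The state $(X,\hat{r},\hat{f},\hat{\theta},\Gamma^{-1})$ and its derivative are bounded, so the state has a limit at $T$. Peano's theorem restarts the solution there: each mode has a continuous vector field, the mode (\ref{eq:Gamma}) applies on an open set, and the frozen mode leaves $\Gamma$ unchanged. The same reasoning gives existence at $t_{0}$.} Hence $T=\infty$.
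\end{IEEEproof}

\begin{cor}[{\cite[Theorem 1]{Source}, with the corrections in Remark \ref{rem:corrections}}]\label{cor:source}
Let Assumptions \ref{as:act}--\ref{as:f} hold, and let $\chi$ satisfy $\rho(\chi)=k_{\min}-\lambda_{3}$. Suppose that $\alpha_{3}>\frac{1}{2}$ and
\[
k_{\min}>\lambda_{3}+\rho\Big(\sqrt{\tfrac{\lambda_{2}c}{\lambda_{1}\lambda_{3}}}\Big),\qquad
\|z(t_{0})\|^{2}\leq\tfrac{\lambda_{1}}{\lambda_{2}}\chi^{2}-\tfrac{c}{\lambda_{3}}.
\]
Then (\ref{eq:bound}) holds for all $t\geq t_{0}$.
\end{cor}

\begin{IEEEproof}
Since $\rho$ is nondecreasing, the first displayed inequality gives $\frac{\lambda_{2}c}{\lambda_{1}\lambda_{3}}<\chi^{2}$. Since $c>0$, the second gives $\frac{\lambda_{2}}{\lambda_{1}}\|z(t_{0})\|^{2}<\chi^{2}$. Thus Theorem \ref{thm:main} applies.
\end{IEEEproof}

\begin{rem}\label{rem:corrections}
The formulas for $k_{\min}$, $\rho$, $c$, and $\chi$ in Corollary \ref{cor:source} are those of \cite{Source}. Four quantities that enter them have been corrected.
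\begin{enumerate}
\item The printed $\rho_{2}$ has two misplaced closing parentheses. Equation (\ref{eq:rho2}) is what the estimate of $\dot{f}$ in \cite{Source} yields.
\item The function $\rho_{3}$ is defined here by (\ref{eq:rho3}), the property for which \cite{Source} uses it. The construction there omits the coefficient $\frac{1}{2}$ of the Taylor remainder. It still yields (\ref{eq:rho3}) when $(\rho_{2}^{2})''\geq0$.
\item The printed $\rho_{4}(s)$ equals $s\rho_{4}(s)$ in the present notation, but it is multiplied by $s$ again when used. For $s<1$, the resulting estimate can fail. If $\chi\geq1$, Corollary \ref{cor:source} also holds with the printed $\rho_{4}$, by the same proof, because that choice only increases $\rho(\chi)$.
\item In \cite{Source}, $\beta_{1}$ is a lower bound on the expression $\beta$ in (\ref{eq:Gamma}), and the Lyapunov derivative is computed as if $\Gamma$ never froze. The two definitions of $\beta_{1}$ agree when it never does, and both allow $\beta_{1}=0$.
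\end{enumerate}
Appendix \ref{app:examples} shows that corrections 3 and 4 cannot be omitted.
\end{rem}

\begin{rem}\label{rem:general}
The architecture enters the proof only through (\ref{eq:jac}) and (\ref{eq:rem}) on $\Omega\times\mathcal{B}$. For a prescribed $\chi$, every twice continuously differentiable model has such bounds by compactness, and Theorem \ref{thm:main} applies to it whenever (\ref{eq:gain}) holds. The role of Lemma \ref{lem:dnn} is to provide bounds that can be fixed before $\chi$ is chosen.
\end{rem}

\section{Conclusion}

With its auxiliary definitions corrected, the stability theorem of \cite{Source} follows from one induction over the layers, the dissipation inequality (\ref{eq:diss}), and a norm bound on each of three inputs. The proof gives the same exponential estimate. It also removes the term $c/\lambda_{3}$ from the restriction on the initial error and admits $\alpha_{3}=\frac{1}{2}$.

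\section{Limitations and Scope for Future Work}

As in \cite{Source}, the gain condition is a hypothesis, and it is not claimed to be feasible for every plant and network. When $\beta_{1}=0$, the inequalities $\lambda_{3}\leq\kt/4$ and $c\geq\kt\bar{\theta}^{2}$ show that the ultimate bound on $\|z\|$ is at least $2\bar{\theta}$. For the weight error, projection alone gives that much.

In \cite{Source}, a positive $\beta_{1}$ is obtained from persistence of excitation of $\Phi'$. However, $\phi_{1}$ ignores the last component of its argument, so the last column of $V_{0}$ has no effect on (\ref{eq:dnn}). The corresponding columns of $\Phi'$ vanish, and the full Jacobian cannot be persistently exciting unless such weights are removed. Remark \ref{rem:general} covers the reduced model, but conditions for its excitation are not studied here.

\appendices

\section{Related Work}\label{app:related}

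\subsection{On Derivative Bounds for Neural Networks}

The statement of Lemma \ref{lem:dnn} is due to \cite[Lemma 2 and Theorem 1]{Bounds}. That paper also tracks the dependence on each layer's norm, which the single constant $C$ does not attempt. Recursion over the layers is a known technique. It is used in \cite{Herrera} to bound the Lipschitz constants of a network and its gradient with respect to the weights, and in \cite{Wong} for directional derivatives of residual networks, indexed by layers and pairs of layers. The proof of Lemma \ref{lem:dnn} is a short instance of this technique, in which the pattern $(N,N,N^{2})$ combines the three estimates.

\subsection{On Composite Adaptive Control}

The cancellation of $w^{\top}r$ and the absorption of $\frac{1}{2}\|w\|^{2}$ by the prediction error go back to \cite{Slotine1989} and are used in \cite{Source}. An account of the cancellation in terms of energy is given in \cite{Flow}. The term $-\kt\hat{\theta}$ is the classical sigma modification \cite{Ioannou}. Completion of squares, comparison, and continuation are standard tools \cite{Khalil}.

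The result in \cite{Hart2025} treats update laws that use stored data. The identification analysis in \cite{NODE} collects the remainder, observer, and approximation errors into one perturbation, as $q$ does here, and obtains network bounds by compactness. It assumes a bounded plant trajectory and uses a different gain law, so it does not give the closed-loop estimate (\ref{eq:bound}).

\section{Necessity of Two Corrections}\label{app:examples}

Both examples use $t_{0}=0$, $n=m=1$, $f=0$, $g=1$, and $x_{d}=0$, with the three reference bounds equal to $1$. The network has one hidden $\tanh$ layer. For a small $\eta\in(0,1]$, take $\bar{\theta}=\eta$ and $\varrho_{1}(s)=\varrho_{2}(s)=\eta^{2}s$, and use the constants of Lemma \ref{lem:dnn} for the unit ball. The regularized loss of \cite{Source} over $\mathcal{B}$ is minimized at $\theta^{*}=0$, with $\bar{\varepsilon}=0$. It is strictly convex once its regularizing constant is large enough. Choose a projection that is inactive for $\|\hat{\theta}\|\leq\eta/2$.

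Take $\kt=\lambda_{\Gamma,\min}=1$ and $\varkappa_{0}=\lambda_{\Gamma,\max}=\frac{5}{4}$, so that $\lambda_{1}=\frac{2}{5}$ and $\lambda_{2}=\frac{1}{2}$. Let $\Gamma(0)$ be the identity, except for a diagonal entry $\frac{9}{8}$ belonging to one weight in the first column of $V_{0}$. Then $\Gamma$ is frozen, and the expression $\beta$ equals $\beta_{0}/10$.

With either placement of its parentheses, $\rho_{2}$ is a polynomial with nonnegative coefficients. Take $\rho_{3}=\rho_{2}(0)\rho_{2}'(0)+(\rho_{2}^{2})''$, which is admissible both here and in \cite{Source}. For fixed gains and $\eta\to0$, the coefficients of the polynomial $\rho$ converge, $\rho_{3}(0)\to0$, and $c=\eta^{2}+O(\eta^{4})$.

Suppose that $\alpha_{3}>\frac{1}{2}$ and $\lim_{\eta\to0}\rho(0)<k_{\min}-\lambda_{3}$. Then $\chi$ stays bounded away from zero. For small $\eta$, the inequalities in Corollary \ref{cor:source} therefore hold with $\|z(0)\|=\eta/2$, and $c\leq8\|z(0)\|^{2}$. The estimate (\ref{eq:bound}) would imply
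\begin{equation}
\frac{\|z(t)\|^{2}}{\|z(0)\|^{2}}\leq\frac{5}{4}\Big(\mathrm{e}^{-2\lambda_{3}t}+\frac{8}{\lambda_{3}}\big(1-\mathrm{e}^{-2\lambda_{3}t}\big)\Big).\label{eq:test}
\end{equation}

\subsection{The Duplicated Factor}

Use the printed $\rho_{4}$, with $\beta_{1}=0$, $\alpha_{1}=\alpha_{2}=k_{r}=k_{f}=1$, and $\lambda_{3}=\frac{1}{8}$. Then $k_{\min}=\frac{1}{4}$, and $\rho(0)\to0$ for every fixed $\alpha_{3}$. Start from $\hat{f}=\eta/2$, $e=r=\tilde{r}=0$, and $\hat{\theta}=0$.

When all weights other than the output bias $b$ vanish, $\Phi=b$ and $\Phi'$ is the unit row vector of that bias. Hence only this weight moves, and while the projection is inactive,
\[
\dot{b}=-b+r+\alpha_{3}(\hat{f}-b).
\]
Together with (\ref{eq:track}) and (\ref{eq:obs}), this is a linear system whose coefficients do not depend on $\eta$. In the time $\tau=\alpha_{3}t$, it converges as $\alpha_{3}\to\infty$ to $db/d\tau=\hat{f}-b$, with the other variables constant. For large $\alpha_{3}$, the projection is thus inactive on $0\leq\tau\leq1$.

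At $t=1/\alpha_{3}$, the left side of (\ref{eq:test}) tends to $1+(1-\mathrm{e}^{-1})^{2}>1.39$, and the right side tends to $1.25$. Choosing first $\alpha_{3}$ large and then $\eta$ small gives a counterexample.

\subsection{Forgetting with a Frozen Gain}

Use the corrected $\rho_{4}$, but take $\beta_{1}=\beta_{0}/10$, as the printed definition permits. Set $\alpha_{3}=1$ and $\lambda_{3}=100$. Then $\rho(0)\to\upsilon(0)^{2}$, which does not depend on the remaining gains. Choose $\alpha_{1},\alpha_{2},k_{r},k_{f},\beta_{0}$ so that $k_{\min}>100+\upsilon(0)^{2}$, and then choose $\eta$ small.

Start with one weight in the last column of $V_{0}$ equal to $\eta/2$ and all other components of $z$ equal to zero. The network output, $r$, and $E$ remain zero, so $\dot{\hat{\theta}}=-\hat{\theta}$. At $t=1$, the left side of (\ref{eq:test}) is $\mathrm{e}^{-2}>0.13$, while the right side is less than $0.11$.

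\end{document}
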